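# IDENTIFIABILITY UNDER DAMPED RETRAINING IS UNDECIDABLE IN PERFORMATIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that retrains in an environment shaped by its own policy sees less and less of the actions it abandons. Recent work gives a rank test that takes the limit of retraining as input and reports which response parameters the data identify. We show that this input cannot be dispensed with. For every rational damping and discount in $(0,1)$, damped best response from the uniform policy can simulate any counter machine, in a performative MDP with two actions and one response parameter. Information grows linearly if the machine accepts, stays bounded if it rejects, and grows logarithmically if it runs forever. So no always-terminating algorithm separates linear from bounded information, even if it need only be right when retraining converges. With two parameters, identifiability is $\Pi^0_2$-complete. With three, estimated from noisy trajectories within a known box, it is $\Pi^0_2$-hard to tell whether regret is almost surely $O(\log T)$ or linear with positive probability. The instances are tuned to the damping and discount, and they use near ties between actions. A margin makes identifiability decidable for the exact iteration, but leaves it PSPACE-hard when the number of parameters may grow.

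## 1 INTRODUCTION

In performative reinforcement learning, the environment responds to the deployed policy, and the usual algorithms repeatedly move toward a best response to that environment (Mandal et al., 2023). Anonymous (2026) ask what the resulting data identify. If deployments converge quickly enough, a *blind subspace* of parameter directions receives bounded information. Once best responses stop changing, every other direction is learned at a linear rate. The blind subspace is a null space, computable from the limiting policy and the response design.

Two questions remain. The test needs the limit, and best response cycles in some of their experiments, so one would like a test that starts from the instance alone. Moreover, a blind direction that matters for decisions need not trap the learner, and they ask for a comparably cheap certificate of the remaining condition. For damped retraining, we show that neither question has a terminating exact test, at any cost.

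The dynamics looks too simple for this. Every update contracts by the same factor, no visit counts are kept, and in our main construction the only feedback is the interval in which one scalar falls. The mechanism is the geometric fading that causes blindness in the first place. The mass left on an abandoned action records how long ago it was played. Occupancies multiply such masses along paths, so the environment can compare integer combinations of elapsed times.

**Contributions.**

- **What no test can predict.** With one parameter, retraining simulates an arbitrary program, and its outcome sets the growth of information (Theorem 1, Corollary 1). With two, we determine the exact degree of undecidability and obtain arbitrarily slow learning (Theorem 2, Proposition 1). Earlier hardness results for performativity concern finding stable points (Anagnostides et al., 2026). Earlier universality results for learning concern replicator dynamics (Andrade et al., 2023; Hirota, 2026), which accumulates past payoffs without discounting them.
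- **What this means for regret, and what a margin restores.** The simulation survives noisy parameter estimates. Whether a decision-relevant blind direction traps data-driven retraining is therefore undecidable too (Theorem 3). For the exact iteration, a margin restores the linear-or-bounded dichotomy and a terminating test, but the problem stays PSPACE-hard (Proposition 2).

The theorems of Anonymous (2026) are not contradicted. Our results limit how far they can be extended.

## 2 SETTING

**Performative MDP.** We use the model of Anonymous (2026) with no transition response, so our lower bounds also apply to their full class. An *instance* has a finite state set $S$, actions $\{0,1\}$, uniform initial distribution $\rho$, a full-support kernel $P_0$, and rewards

$$r^\epsilon_\pi=r_0-\sum_{j=1}^p\epsilon_j\,g_j(\pi)\,W_j,\qquad g_j(\pi)=\langle\phi_j,\mu_\pi\rangle .$$

Here $\mu_\pi$ is the normalized $\gamma$-discounted state occupancy, and $g_j$ is the *trigger* of parameter $j$. The data $P_0,r_0,W,\phi,\epsilon$ are rational and are all given to a would-be test. The value of a policy is

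$$J_\epsilon(\pi)=\frac1{1-\gamma}\sum_{s,a}\mu_\pi(s)\pi(a\mid s)r^\epsilon_\pi(s,a),$$

and $\mathrm{Reg}_T=\sum_{t<T}[\max_\pi J_\epsilon(\pi)-J_\epsilon(\pi_t)]$. A *plan* is a deterministic policy.

**Learners.** Let $\mathrm{BR}_\epsilon(\pi)$ be an optimal plan for the MDP $(P_0,r^\epsilon_\pi)$, with ties going to action 0. *Damped best response* is

$$\pi_{t+1}=\beta\pi_t+d\,\mathrm{BR}_\epsilon(\pi_t),\qquad\beta=1-d .$$

Unless stated otherwise, $\pi_0$ is uniform. The policies converge exactly when the best responses are eventually constant, and convergence is then geometric. *Data-driven retraining* is the same iteration with $\epsilon$ replaced by an estimate. We use the ridge-penalized maximum likelihood estimate from rounds $0,\dots,t$, constrained to a known box $\Theta$.

**Observation model.** Each deployment yields an $H$-step trajectory, with independent $\mathcal N(0,\sigma_r^2)$ noise on rewards. Its Fisher information is

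$$I(\pi)_{jk}=\sigma_r^{-2}g_j(\pi)g_k(\pi)\sum_{s,a}n_\pi(s,a)W_j(s,a)W_k(s,a),$$

where the expected visit count satisfies $\pi(a\mid s)/|S|\le n_\pi(s,a)\le H\pi(a\mid s)$. Put $I_T=\sum_{t<T}I(\pi_t)$. A direction $v$ is *identified* if $v^\top I_Tv\to\infty$, and *blind* otherwise.

Throughout, fix rationals $d,\gamma\in(0,1)$ and $\sigma_r>0$, an integer $H\ge1$, and a ridge weight $\lambda>0$. Constructions may depend on $d$ and $\gamma$. Constants in growth rates may depend on the instance.

**Machines.** A *machine* is a two-counter machine. Each nonhalting instruction sees which counters are zero, changes at most one counter by $\pm1$ without making it negative, and selects the next instruction. There is one accepting and one rejecting halting instruction. A machine starts at a nonhalting instruction, with both counters zero unless stated otherwise.

## 3 INFORMATION AND UNDECIDABILITY

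The first result lets an arbitrary computation decide what retraining learns.

**Theorem 1** (Retraining simulates counter machines)**.** *From any machine one can compute an instance with $p=1$ such that, for every $\epsilon\in[1,2]$, damped best response has a unique best response in every round, and:*

*(a) if the machine accepts, $\pi_t$ converges to a plan and $I_T=\Theta(T)$;*

*(b) if it rejects, $\pi_t$ converges to the plan $\chi^0$ that always takes action 0, and $\sup_TI_T<\infty$;*

*(c) if it runs forever, the best response is $\chi^0$ in all but $\Theta(\log T)$ of the first $T$ rounds, $\pi_t$ does not converge, and $I_T=\Theta(\log T)$.*

In the construction, retraining rests at $\chi^0$ for long periods, separated by short bursts of other plans. The counters are encoded in the delay between bursts. During a rest, the faded masses of the last two bursts are about $\beta^a$ and $\beta^{a+n}$, where $n$ is the last delay and $a$ the time since the last burst. A trigger that compares $(\beta^{a+n})^q$ with $(\beta^a)^{q+6}$ changes sign at $a\approx qn/6$. This multiplies the delay by $q/6$, and the next burst reads off the remainder.

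Cases (a) and (b) both meet the convergence hypotheses of Anonymous (2026, Theorem 2 and Corollary 2). Their test gives the right answer in each case once it is handed the limit.

**Corollary 1** (No test from the instance alone)**.** *Consider damped best response with $p=1$.*

*(i) No algorithm that halts on every instance distinguishes $I_T=\Theta(T)$ from $\sup_TI_T<\infty$ on all convergent instances.*

*(ii) Convergence is undecidable.*

*(iii) On convergent instances, no computable function of the instance bounds the round of the last change of best response. Nor does one bound $\sup_TI_T$ whenever it is finite.*

*(iv) There is one fixed instance for which (i) holds with a rational initial policy as the only input.*

Part (i) does not forbid simulating retraining until it provably settles. It shows that no such method has a computable bound on its running time. On general instances, even waiting does not help.

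**Theorem 2** (Degree of undecidability)**.** *For damped best response with $p=2$, deciding whether $\lambda_{\min}(I_T)\to\infty$ is $\Pi^0_2$-complete.*

Thus neither identifiability nor its failure always has a finite, mechanically checkable certificate. By the limit lemma (Soare, 1987), a monitor that may revise its verdict finitely often cannot always be right in the end either.

**Proposition 1** (Rates between bounded and linear)**.** *Under damped best response: (a) for every computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$, some instance with $p=2$ has $\lambda_{\min}(I_T)\to\infty$ and $\lambda_{\min}(I_T)=O(f(T))$; (b) some instance with $p=1$ has $I_T=\Theta(\sqrt T)$.*

## 4 WHAT CANNOT BE CERTIFIED, AND WHAT A MARGIN RESTORES

**Being trapped is undecidable.** In the next family, the rank test at $\chi^0$ always finds a direction that changes the optimal plan. The only question is whether the learner escapes.

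**Theorem 3** (Logarithmic or linear regret)**.** *Let $p=3$, $\Theta=[1,2]\times[0,2]\times[1,2]$ and $\epsilon=(\frac32,1,\frac32)$. From a nonhalting machine with a marked instruction, one can compute an instance on which data-driven retraining satisfies the following.*

*(a) If the marked instruction is executed infinitely often, then almost surely $\mathrm{Reg}_T=O(\log T)$.*

*(b) Otherwise $\liminf_T\mathrm{Reg}_T/T>0$ with positive probability, and expected regret is linear.*

*Distinguishing (a) from (b) is $\Pi^0_2$-hard. In both cases, deploying $\chi^0$ reveals nothing about $\epsilon_2$, and changing $\epsilon_2$ to $0$ turns $\chi^0$ from suboptimal to optimal.*

**Margins.** The *margin* at $\pi$ is $\min_s|Q^\star_\pi(s,1)-Q^\star_\pi(s,0)|$, where $Q^\star_\pi$ is the optimal action value in the induced MDP. Part (a) below is the standard periodicity argument for piecewise contractions (see Catsigeras et al., 2011). It shows that near ties are unavoidable in Theorem 1(c). Part (b) gives a lower bound that needs no near ties.

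**Proposition 2** (Retraining with a margin)**.** *Consider damped best response.*

*(a) If the margins along $(\pi_t)$ have positive lower limit, the best responses are eventually periodic and $I_T=T\bar I+O(1)$ for some matrix $\bar I$. One algorithm halts and outputs $\bar I$ on all such instances.*

*(b) With $p$ part of the input, deciding whether a given coordinate is identified is PSPACE-hard, even when every margin is at least $\frac14$. On the hard instances, the answer survives any change of $r_0$ smaller than $(1-\gamma)/8$ in sup norm.*

## 5 DISCUSSION AND FUTURE WORK

Given a policy, identifiability is a rank computation. Given only the instance and the damped retraining rule, it is undecidable. A guarantee covering the whole model class therefore cannot rest on deciding in advance exactly when exploration is unnecessary. This supports remedies that force exploration, such as the probing of Anonymous (2026).

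We do not know whether one instance can serve for a whole interval of dampings, or how few states suffice. We also leave open the certainty-equivalent learner that jumps directly to the estimated performative optimum.

### AI USE STATEMENT

This paper was written by an AI model (Claude). The proofs have not been machine-checked or refereed, and no experiments were run.

## REFERENCES

Alur, R. and Dill, D. L. (1994). A theory of timed automata. *Theoretical Computer Science*, 126.

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. In *EC*. arXiv:2202.11871.

Anonymous (2026). Identifiability and exploration in performative reinforcement learning. Submitted to ICLR 2027.

Bérard, B. and Dufourd, C. (2000). Timed automata and additive clock constraints. *Information Processing Letters*, 75.

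Borkar, V. and Varaiya, P. (1979). Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24.

Catsigeras, E., Guiraud, P., Meyroneinc, A., and Ugalde, E. (2011). On the asymptotic properties of piecewise contracting maps. arXiv:1108.1501.

Conway, J. H. (1972). Unpredictable iterations. In *Proceedings of the Number Theory Conference*, Boulder.

Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. In *STOC*.

Gaivão, J. P. and Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Junges, S., Katoen, J.-P., Pérez, G. A., and Winkler, T. (2021). The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 119.

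Koiran, P., Cosnard, M., and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132.

Mandal, D. (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.

Mandal, D., Triantafyllou, S., and Radanovic, G. (2023). Performative reinforcement learning. In *ICML*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

*Roadmap.* Appendix A compares earlier work and credits the ideas we borrow. Appendix B contains the proofs. Appendix C lists the restrictions.

# A Related work

**Incomplete learning.** That a controller can settle where its data cannot correct it goes back to Borkar and Varaiya (1979). For finite model classes, Slivkins et al. (2025) characterize the failure of greedy learning by a finite condition on the instance. The closest work is Anonymous (2026), whose model, information formula and hidden-opportunity examples we use. Theorem 3 shows that no decidable condition characterizes failure for their damped learner.

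**Lower bounds for learning dynamics.** Anagnostides et al. (2026) prove intractability of performative stability in prediction, and Mandal (2026) gives statistical lower bounds for stability in MDPs. Fearnley and Savani (2015) show that predicting a variant of policy iteration is PSPACE-complete. Andrade et al. (2023) and Hirota (2026) prove noncomputability results for replicator dynamics.

Piecewise affine maps can simulate Turing machines (Koiran et al., 1994), using branches that rescale coordinates differently to store and retrieve digits. Here all branches have the same linear part $\beta I$. The literature on such contractions mainly establishes typical periodicity (Gaivão and Pires, 2024).

**Borrowed ideas.** Storing counters as delays comes from timed automata, where adding clocks makes emptiness undecidable (Alur and Dill, 1994; Bérard and Dufourd, 2000). The prime-power encoding and residue-dependent affine updates follow Minsky (1967) and Conway (1972). Representing polynomials by path probabilities is standard for parametric Markov chains (Junges et al., 2021).

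The main new step is Lemma 3. It runs the clocks and the finite control through a single scalar, without exact resets, so that every delicate comparison is a sign test. Sign tests are what make the simulation insensitive to the estimate of $\epsilon$.

# B Proofs

Put $\eta=\gamma/2$ and $c=(1-\eta)/|S|$. If $N_T(s,a)$ counts the rounds $t<T$ whose best response takes $a$ at $s$, unrolling the update gives

$$d\,(N_T(s,a)-1)\le\sum_{t<T}\pi_t(a\mid s)\le d^{-1}+N_T(s,a).\tag{1}$$

Two-counter machines effectively simulate Turing machines (Minsky, 1967). We use two standard consequences (Soare, 1987).

**(F1)** No decidable set contains all accepting machines and no rejecting machine. In particular, halting and rejection are undecidable. The same inseparability holds for the initial counter values of one fixed universal machine.

**(F2)** Deciding whether a nonhalting machine executes a marked instruction infinitely often is $\Pi^0_2$-hard. To reduce from totality, run a program on inputs $0,1,2,\dots$ and execute the mark each time it halts.

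### B.1 Supporting lemmas

Every kernel below has the form $P_0(\cdot\mid s,a)=\frac12\rho+\frac12\delta_{\mathrm{succ}(s,a)}$, so it has full support. We call $(s,a)\to\mathrm{succ}(s,a)$ an *edge*.

**Lemma 1** (Restarts)**.** *(i) $\mu_\pi(s)=c+\eta\sum_{\mathrm{succ}(s',a)=s}\mu_\pi(s')\pi(a\mid s')$. (ii) For any reward, the optimal action values differ by a constant from those of the deterministic MDP with transitions $\mathrm{succ}$ and discount $\eta$.*

*Proof.* For (i), substitute $P_0$ into the flow equation for $\mu_\pi$. For (ii), let $\tilde V$ be the optimal value of the deterministic MDP. Then $\tilde V+\eta\langle\rho,\tilde V\rangle/(1-\gamma)$ solves the Bellman equation for $P_0$, with the same shift in each action value. □

**Symbols and windows.** Fix $K\ge3$. The *symbols* are $0,\dots,K$. Put $\tau_1=0$ and $\tau_k=8^k$ for $2\le k\le K$, and define

$$U_0=(-\infty,0),\qquad U_k=(2\tau_k,\tau_{k+1}/2)\quad(1\le k<K),\qquad U_K=(2\tau_K,\infty).$$

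Thus $U_1=(0,32)$, and $U_k\supseteq(2\cdot8^k,4\cdot8^k)$ for $k\ge2$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and put $e_0=0$.

States will have *types* in $\{1,\dots,K+1\}$. The plan $\chi^k$ takes action 1 exactly at states of type at most $k$. The policy $\pi^{y,z}$ takes action 1 at states of type $k$ with probability

$$x_k=z/2+d\sum_{j=k}^Ky_j,$$

whenever these numbers lie in $[0,1]$. The uniform policy is $\pi^{0,1}$.

**Lemma 2** (Polynomial triggers)**.** *From a rational polynomial $G(y,z)$ one can compute an instance with $p=1$ and $g(\pi^{y,z})=G(y,z)$. If $G(y,z)\in U_k$, then for every $\epsilon\in[1,2]$ the unique best response to $\pi^{y,z}$ is $\chi^k$, and the next policy is $\pi^{\beta y+e_k,\beta z}$.*

*Proof.* Since $z=2x_{K+1}$ and $y_k=(x_k-x_{k+1})/d$, we may regard $G$ as a polynomial in $x$.

*States.* For each nondecreasing word $u=(k_1,\dots,k_n)$ of types, with $0\le n\le\max(1,\deg G)$, create a separate path $s_1,\dots,s_n,f_u$. State $s_i$ has type $k_i$, and action 1 moves it to the next state of the path. Every other edge goes to a common sink. The sink and all $f_u$ have type $K+1$.

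*Trigger.* By Lemma 1(i),

$$\mu(f_u)=c\,(1+\eta x_{k_n}+\eta^2x_{k_{n-1}}x_{k_n}+\dots+\eta^nx_{k_1}\cdots x_{k_n}).$$

If $u'$ is $u$ without its first letter, then $\mu(f_u)-\mu(f_{u'})=c\eta^nx_{k_1}\cdots x_{k_n}$. Also $\mu(f_\emptyset)=c$. Hence a rational $\phi$ supported on the states $f_u$ gives $\langle\phi,\mu\rangle=G$.

*Rewards.* Put $\tau_{K+1}=8^{K+1}+2\|\phi\|_\infty$. At a state of type $k$, set $r_0(s,1)=-\tau_k$, $W(s,1)=-1$ and $r_0(s,0)=W(s,0)=0$. With $\theta=\epsilon g(\pi)$, action 1 pays $\theta-\tau_k$ and action 0 pays nothing. For every policy, $\theta<\tau_{K+1}$.

*Best response.* By Lemma 1(ii), we may work in the deterministic MDP, where $\tilde V\ge0$. Types never decrease along edges. So if $\theta<\tau_k$, every action-1 reward reachable from a type-$k$ state is negative. There $\tilde V=0$ and action 0 is uniquely optimal. This includes the sink. If $\theta>\tau_k$, action 1 has positive value and action 0 has value zero.

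Finally, $G\in U_0$ implies $\theta<\tau_1$, and $G\in U_k$ with $k\ge1$ implies $\tau_k<\theta<\tau_{k+1}$. The formula for the next policy follows from the definition of $x_k$. □

For a symbol sequence $(\omega_t)_{t\ge0}$, define

$$y_0=0,\qquad y_{t+1}=\beta y_t+e_{\omega_t}.$$

These vectors lie in $Y=\{y\ge0:\|y\|_1\le1/d\}$. Say that $G$ *generates* $\omega$ if $G(y_t,\beta^t)\in U_{\omega_t}$ for all $t$. By Lemma 2 and induction, the best response in round $t$ is then $\chi^{\omega_t}$. This holds even if each round uses a different parameter in $[1,2]$.

**Delay machines.** Call $\mathcal L=\{2,\dots,K\}$ the *labels*. In a *delay machine*, each label $\ell$ is either terminal, or carries integers $q_\ell\ge6$, $b_\ell\ge0$ and labels $\mathrm{next}(\ell,j)\ne\ell$ for $j=0,\dots,5$. A nonterminal configuration $(\ell,n)$ moves to $(\mathrm{next}(\ell,j),n')$, where

$$q_\ell n+b_\ell=6n'+j,\qquad 0\le j\le5.$$

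Note that $n'\ge n$.

The *burst* $w(\ell,j)$ is a binary word of length $L=K+5$. It consists of the six bits $\mathbf 1\{i\le5-j\}$, $i=0,\dots,5$, followed by the bits $\mathbf 1\{\ell'=\ell\}$, $\ell'=2,\dots,K$. It starts with 1 and determines $(\ell,j)$.

Take a run $(\ell_1,n_1),(\ell_2,n_2),\dots$ with $n_1>L$, and any label $\ell_0\neq\ell_1$. Put $t_0=0$ and $t_k=t_{k-1}+n_k$. The run's *schedule* is the following symbol sequence.

- Round $t_k$ carries $\ell_k$.
- For $k\ge1$ with $\ell_k$ nonterminal, the $L$ rounds before $t_{k+1}$ carry the burst of the step from $(\ell_k,n_k)$.
- All other rounds carry 0, including those after a terminal label.

**Lemma 3** (One polynomial runs the machine)**.** *From a delay machine one can compute a rational polynomial $G_0(y)$, integers $N,n_*$, and a rational $c_*\in(0,1)$ such that, for every schedule with $n_1\ge n_*$ and every $t>t_1$,*

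$$[G_0(y_t)-c_*\beta^{Nt},\;G_0(y_t)+c_*\beta^{Nt}]\subset U_{\omega_t}.$$

The proof is in B.2.

**Lemma 4** (Starting from the uniform policy)**.** *Given also $\ell_0,\ell_1$ and $n_1\ge n_*$, one can compute a rational polynomial $G(y,z)$ that generates the schedule.*

*Proof.* For $i\le t_1$, choose rationals $\alpha_i$ with $G_0(y_i)+\alpha_i\in U_{\omega_i}$. Let $E_i$ be the Lagrange basis polynomials for the points $1,\beta,\dots,\beta^{t_1}$, and set

$$G(y,z)=G_0(y)+\sum_{i=0}^{t_1}\alpha_iE_i(z)\,(z/\beta^i)^M.$$

For $t\le t_1$, the added term at $z=\beta^t$ is $\alpha_t$. For $t>t_1$, its magnitude is at most $C\beta^{M(t-t_1)}$, with a computable $C\ge1$ independent of $M$. Choose $M$ with $\beta^M\le(c_*/C)\beta^{N(t_1+1)}$. Since $(t_1+1)(t-t_1)\ge t$, the added term has magnitude at most $c_*\beta^{Nt}$. Apply Lemma 3. □

**Lemma 5** (Counters as delays)**.** *Every machine can be effectively converted into a delay machine, with $n_1$ as large as desired, whose labels $\ell_1,\ell_3,\ell_5,\dots$ are the instructions executed. Moreover $2n_k\le n_{k+1}\le33n_k$.*

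*Proof.* Encode counters $(v_1,v_2)$ by $n=2^{v_1}3^{v_2}13^e$, where the initial exponent $e$ is arbitrary. The labels are the instructions $i$, with halting ones terminal, and the pairs $(i,j)$ for nonhalting $i$ and $0\le j\le5$.

A nonhalting $i$ has $q=13$, $b=0$ and $\mathrm{next}(i,j)=(i,j)$. Thus $13n=6n'+j$ and $j=n\bmod6$. We have $v_1=0$ iff $j$ is odd, and $v_2=0$ iff $3\nmid j$. So $(i,j)$ determines the next instruction $i'$ and the factor $u\in\{1,2,3,\frac12,\frac13\}$ that performs the counter update.

Give $(i,j)$ the integers $q=36u$ and $b=6uj$, and next label $i'$ for every remainder. Then $qn'+b=6\cdot13un$. The new delay is the integer $13un$, which encodes the new counters. The growth bounds follow from $12\le q\le108$ and $0\le b\le90$. □

We may number any one instruction $K$ and add unused terminal labels. When applying Lemma 5, we always take $\ell_0\notin\{\ell_1,K\}$.

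### B.2 Proof of Lemma 3

All implied constants are computable from the delay machine and $d$. None depends on the run or on $n_*$. We first choose $G_0$ and then enlarge $n_*$.

*The states to be handled.* Fix $k\ge1$, and write $\ell=\ell_k$, $n=n_k$ and $h_a=\beta^ay_{t_k+1}$. If $\ell$ is nonterminal, write $q_\ell n+b_\ell=6n'+j$ and $a^*=n'-L-1$. Otherwise put $a^*=\infty$. The rounds after $t_k$, up to and including $t_{k+1}$ if it exists, are of two kinds.

- In a *waiting* round $t=t_k+1+a$ with $0\le a<a^*$, we have $y_t=h_a$ and $\omega_t=0$.
- In any other round, a prefix $w$ of the burst, possibly empty or complete, has just been played. Then

$$y_t=\xi_w+\beta^{|w|}h_{a^*},\qquad\xi_w=\sum_{i=1}^{|w|}w_i\beta^{|w|-i}\,e_1.$$

*Reading the clocks.* Let $m(y)=\sum_{\ell'\in\mathcal L}y_{\ell'}$. Write $A\simeq B$ for $A=B(1+O(\beta^{n_*}))$, uniformly in $a\ge0$. Labels are at least $n_*$ rounds apart and consecutive labels differ. Summing the geometric contributions of older labels gives $m(h_a)\ge\beta^a$ and

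$$m(h_a)\simeq\beta^a,\qquad(h_a)_\ell\simeq\beta^a,\qquad m(h_a)-(h_a)_\ell\simeq\beta^{a+n}.\tag{2}$$

Let $\delta=(1-\beta)/(1+\beta)$, so that $(1+\delta)\beta=1-\delta$. For nonterminal labels put $C_{\ell'}=(1+\delta)\beta^{b_{\ell'}-6L-11}$. For terminal labels put $C_{\ell'}=-1$ and $q_{\ell'}=6$. With $D=1+2\max_{\ell'}q_{\ell'}$ and $N=D+6$, define

$$\Phi(y)=\sum_{\ell'\in\mathcal L}C_{\ell'}\,y_{\ell'}^{D-q_{\ell'}}\,(m(y)-y_{\ell'})^{q_{\ell'}}.$$

For $\ell'\ne\ell$, we have $(h_a)_{\ell'}=O(\beta^{a+n})$ and $D-q_{\ell'}\ge q_\ell+1$. The term of $\ell'$ at $h_a$ is therefore $O(\beta^{Da+(q_\ell+1)n})$. The term of the latest label dominates:

$$\Phi(h_a)\simeq C_\ell\,\beta^{Da+q_\ell n}.\tag{3}$$

*The tests.* Define $L$ polynomials, none involving the first coordinate:

$$F_i=\beta^i\Phi-m^N\quad(0\le i\le5),\qquad F_{4+\ell'}=2y_{\ell'}-m\quad(\ell'\in\mathcal L).$$

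Suppose $\ell$ is nonterminal, and let $\nu(a)=6(a-a^*)+5-j$. Then $q_\ell n-6a=6L+11-b_\ell-\nu(a)$, so (2) and (3) give

$$\frac{\beta^i\Phi(h_a)}{m(h_a)^N}\simeq(1+\delta)\,\beta^{\,i-\nu(a)}.$$

The right side is at least $1+\delta$ when $\nu(a)\ge i$, and at most $1-\delta$ when $\nu(a)<i$. We have $\nu(a)<0$ for $a<a^*$, and $\nu(a^*)=5-j$. If $\ell$ is terminal, (3) makes $\Phi(h_a)$ negative. Also, (2) gives $F_{4+\ell'}(h_a)\simeq\pm\beta^a$, with the plus sign exactly when $\ell'=\ell$.

Consequently, for all large $n_*$:

**(W)** $F_0(h_a)\le-\frac\delta2\beta^{Na}$ for every $a<a^*$.

**(B)** If $\ell$ is nonterminal and $0\le i<L$, then $|F_i(h_{a^*})|\ge\frac\delta2\beta^{Na^*}$. The sign is positive exactly when letter $i+1$ of $w(\ell,j)$ is 1.

*Combining the tests.* Let $\mathcal W$ consist of the empty word and all prefixes of bursts. The points $\xi_w$, $w\in\mathcal W$, are distinct. Indeed, nonempty prefixes begin with 1, so distinct words give distinct polynomials in $\beta$ with coefficients in $\{0,1\}$. By the rational root theorem, their difference has no rational root in $(0,1)$.

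Set $R_w(y)=F_{|w|}(\beta^{-|w|}y)$ if $|w|<L$, and $R_w=3\cdot8^{\mathrm{next}(\ell',j')}$ if $w=w(\ell',j')$. Using the Euclidean norm, define the rational polynomials

$$\psi_w(y)=\prod_{w'\ne w}\frac{\|y-\xi_{w'}\|^{2N}}{\|\xi_w-\xi_{w'}\|^{2N}},\qquad\Omega(y)=\prod_{w}\|y-\xi_w\|^{2N},\qquad G_1=\sum_w\psi_wR_w.$$

We have $\psi_w(\xi_w)=1$, while $\Omega$ and every other $\psi_{w'}$ contain the factor $\|y-\xi_w\|^{2N}$. Since $\|h_a\|\le\beta^a/d$, at $y=\xi_w+\beta^{|w|}h_a$ this gives

$$G_1(y)=(1+O(\beta^a))R_w(y)+O(\beta^{2Na}),\qquad\Omega(y)=O(\beta^{2Na}).\tag{4}$$

*Waiting rounds.* Apply (4) with the empty word, together with (W). There is $a_0$, independent of $n_*$, with $G_1(h_a)\le-\frac\delta4\beta^{Na}$ for $a_0\le a<a^*$.

The points $h_a$ with $a<a_0$ lie in $Y_0=\{y\in Y:m(y)\ge\beta^{a_0}\}$. Since every $\xi_w$ has zero label coordinates, $\Omega\ge(\beta^{a_0}/K)^{2N|\mathcal W|}$ on $Y_0$. Choose a rational $\Lambda>0$ so large that

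$$G_0=G_1-\Lambda\Omega$$

is at most $-1$ on $Y_0$. Since $\Omega\ge0$ everywhere, $G_0(h_a)\le-\frac\delta4\beta^{Na}$ in every waiting round.

*Burst and label rounds.* With $\Lambda$ fixed, the first estimate in (4) also holds for $G_0$. Since $a^*\ge n_*-L-1$, we can now enlarge $n_*$ to control its errors without changing $G_0$.

If $|w|<L$, then $R_w(y_t)=F_{|w|}(h_{a^*})$, because the tests ignore the first coordinate. This value is $O(\beta^{a^*})$ and obeys (B). For large $n_*$, therefore, $G_0(y_t)$ has the sign prescribed by the next letter, and its magnitude lies in $[\frac\delta4\beta^{Na^*},1]$. If $|w|=L$, then for large $n_*$ the value $G_0(y_t)$ is within 1 of $3\cdot8^{\ell_{k+1}}$.

In every round, the relevant exponent $a$ or $a^*$ is at most $t$. So $c_*=\delta/8$ works. □

### B.3 Proof of Theorem 1

Apply Lemma 5, numbering the accepting instruction $K$, and let $G$ generate the schedule (Lemma 4). Choose a rational $\Lambda'>2\tau_K+\sup_{Y\times[0,1]}|G|$, and apply Lemma 2 to $G+\Lambda'y_K$.

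Until symbol $K$ has been played, coordinate $K$ of $y$ is zero, so retraining follows the schedule. Immediately after symbol $K$, that coordinate is at least 1. The trigger then lies in $U_K$, and $K$ is played again.

So the symbols are eventually $K$ if the machine accepts, and eventually 0 if it rejects. If it runs forever, Lemma 5 gives $\Theta(\log T)$ labels and $\Theta(\log T)$ nonzero symbols before round $T$. This proves the claims about the policies.

For the information, $I(\pi_t)=\sigma_r^{-2}g(\pi_t)^2\sum_sn_{\pi_t}(s,1)$. The trigger is bounded, so (1) gives the upper bound in

$$c_1\,\#\{t_2\le t<T:\omega_t\ge2\}\le I_T\le C_1\big(1+\#\{t<T:\omega_t\ne0\}\big).\tag{5}$$

For the lower bound, take $t\ge t_2$ with $\omega_t\ge2$. Then $g(\pi_t)>1$. A nonzero symbol occurred within the previous $L$ rounds, so type-1 states take action 1 with probability at least $d\beta^L$. Thus $c_1=d\beta^L/(\sigma_r^2|S|)$ works. All three rates follow from (5). □

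### B.4 Proof of Corollary 1

Parts (i) and (ii) follow from Theorem 1 and (F1).

For (iii), the best response changes at every $t_k$, $k\ge1$. A computable bound on its last change would bound the machine's running time and decide halting. By (5), a computable bound on finite values of $\sup_TI_T$ would likewise decide rejection.

For (iv), take the universal machine of (F1), and use $G_0$ in place of $G$ in B.3. The resulting instance does not depend on the initial counters. Encode those counters in $n_1\ge n_*$, and start from $\pi^{y_{t_1+1},0}$. By Lemma 3, the argument of B.3 applies from round $t_1+1$ on. □

### B.5 Proofs of Theorem 2 and Proposition 1

The matrices $I_T$ are rational, computable and nondecreasing. Hence $\lambda_{\min}(I_T)\to\infty$ is the $\Pi^0_2$ statement that, for every integer $M$, some $I_T$ has all eigenvalues above $M$.

For hardness, take a nonhalting machine and number its marked instruction $K$. Add unused labels so that $\eta8^K\ge1$. Apply Lemmas 5, 4 and 2, without the term $\Lambda'y_K$.

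Include three extra states $o,o',o''$. Action 1 leads from $o$ to $o'$ and from $o'$ to $o''$, and their other edges go to the sink. States $o'$ and $o''$ have types $K$ and $K+1$, with the usual rewards. At $o$, action 0 pays 0 and action 1 pays $\epsilon_2-\frac12$. Formally, $\phi_2\equiv1$, $W_2=-\mathbf 1_{(o,1)}$, and $W_1$ vanishes at $o$.

No edge enters $o$, and no new edge enters an old path. So the proof of Lemma 2 still applies at all typed states, with $c$ computed for the enlarged state set. In the deterministic MDP, the advantage of action 1 at $o$ is

$$\epsilon_2-\tfrac12+\eta\max(0,\theta-\tau_K).$$

The last term exceeds 1 when $\omega_t=K$, and is zero otherwise. Thus, for $\epsilon_1\in[1,2]$ and $\epsilon_2\ge0$,

$$\text{the best response takes action 1 at }o\iff\omega_t=K\ \text{ or }\ \epsilon_2>\tfrac12.\tag{6}$$

Take $\epsilon=(1,0)$. The supports of $W_1$ and $W_2$ are disjoint, so $I_T$ is diagonal. Its first entry is $\Theta(\log T)$ by (5). Its second is $\Theta(1+\#\{t<T:\omega_t=K\})$ by (1) and (6). Theorem 2 follows from (F2).

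For Proposition 1(a), use a machine that executes the mark infinitely often, the $i$-th time no earlier than step $\min\{T:f(T)\ge i\}$. Every step takes at least one round, so at most $f(T)$ marks precede round $T$.

For (b), apply Lemmas 4 and 2 to two alternating labels with $q=b=6$. Then $n_{k+1}=n_k+1$, and (5) gives $I_T=\Theta(\sqrt T)$. □

### B.6 Proof of Theorem 3

*Construction.* Use the construction of B.5 with one more state $o^\dagger$, of type $K+1$. No edge enters it, and both its edges go to the sink. Let $W_3=1/c$ at both of its actions, and zero elsewhere. This shifts both rewards at $o^\dagger$ equally, so by Lemma 1(ii) it changes no best response.

Choose $\phi_3$ so that

$$g_3(\pi)=2\|\phi_1\|_\infty\sum_{s:\,\mathrm{type}(s)\le K}\mu_\pi(s)\pi(1\mid s).$$

This is possible because each such $s$ has an action-1 successor $s^+$ entered by no other edge. Its summand is therefore $(\mu_\pi(s^+)-c)/\eta$, and constants are multiples of $\langle\mathbf 1,\mu_\pi\rangle$.

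*Value.* Since $\mu_\pi(o)=\mu_\pi(o^\dagger)=c$,

$$(1-\gamma)J_\epsilon(\pi)=c\,\pi(1\mid o)(\epsilon_2-\tfrac12)+\Big[\sum_{s\ne o}\mu_\pi(s)\pi(1\mid s)(\theta-\tau_{\mathrm{type}(s)})-\epsilon_3g_3(\pi)\Big].$$

We have $\theta\le2\|\phi_1\|_\infty<\tau_{K+1}$ and $\epsilon_3\ge1$. So for every policy, the bracket lies between $-C\max_{s\ne o}\pi(1\mid s)$ and 0, for a constant $C$.

At $\epsilon_2=1$, the plan taking action 1 only at $o$ is therefore optimal, and $\chi^0$ is not. At $\epsilon_2=0$, $\chi^0$ is optimal. It never plays $(o,1)$, the only pair that reveals $\epsilon_2$.

All estimates lie in $\Theta$, so the typed states follow the schedule whatever the data are. By (1) and Lemma 5,

$$\mathrm{Reg}_T=\frac{c}{2(1-\gamma)}\sum_{t<T}\pi_t(0\mid o)+O(\log T).\tag{7}$$

*Estimate.* The reward at $(o,1)$ involves only $\epsilon_2$, and no other reward involves it. Since $\Theta$ is a box, the penalized likelihood separates in this coordinate. After $n$ visits to $(o,1)$, the estimate $\hat\epsilon_2$ is the projection onto $[0,2]$ of

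$$\frac{X_1+\dots+X_n}{n+\lambda\sigma_r^2},$$

where the $X_i$ are independent $\mathcal N(1,\sigma_r^2)$ variables.

*Infinitely many marks.* By (6), the trajectory in the round after each mark starts with $(o,1)$ with conditional probability at least $d/|S|$. The conditional Borel–Cantelli lemma gives infinitely many visits almost surely, so $\hat\epsilon_2\to1$. By (6) again, the best response eventually always takes action 1 at $o$. The sum in (7) is then bounded, which proves (a).

*Finitely many marks.* Until $(o,1)$ is first visited, $\hat\epsilon_2=0$. During that time $\pi_t(1\mid o)$ equals the deterministic sequence

$$u_0=\tfrac12,\qquad u_{t+1}=\beta u_t+d\,\mathbf 1\{\omega_t=K\}.$$

This sequence is summable and every term is below 1. So with probability at least $\prod_t(1-u_t)^H>0$, the pair is never visited. On that event (7) grows linearly. Regret is always nonnegative, so its expectation is linear too. Hardness follows from (F2). □

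### B.7 Proof of Proposition 2

(a) The map $\pi\mapsto Q^\star_\pi$ is uniformly continuous. So for some $\varrho>0$ and all large $t$, the best response is constant within distance $\varrho$ of $\pi_t$. By compactness, two such iterates $\pi_t$ and $\pi_{t+n}$ are within $\varrho$ of each other. They have the same best response, so their successors are closer by a factor $\beta$. By induction, the best responses have period $n$ from round $t$ on.

The policies then approach, geometrically, the rational periodic orbit $\bar\pi_0,\dots,\bar\pi_{n-1}$ of these $n$ affine updates. As $I(\cdot)$ is Lipschitz, $I_T=T\bar I+O(1)$ with $\bar I=\frac1n\sum_iI(\bar\pi_i)$.

To compute $\bar I$, enumerate pairs $(t,n)$ and form the corresponding orbit. For each $i<n$, check whether the best response is constant on the segment from $\pi_{t+i}$ to $\bar\pi_i$. This concerns signs of rational functions of one variable, so it is decidable. A successful check proves periodicity by induction, since the later iterates stay on these segments. Under the margin assumption, some check succeeds.

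(b) Take a polynomial-space Turing machine whose accepting state is absorbing. Write its one-step map on configurations as a polynomial-size circuit of two-input NAND gates, with layers $0,\dots,m-1$. Layer $i$ reads layer $i-1$ modulo $m$. The last layer holds the configuration, including a bit for acceptance. Pad with double negations until $\zeta=\beta^m/(1-\beta^m)\le d/8$. Add a clock $k_i$ to each layer $i$, and call gates and clocks *units*.

Give each unit $u$ a state $s_u$, with its own action-1 successor $s_u^+$. Action 1 at $s_u$ pays $\epsilon_ug_u$, where $\epsilon_u=1$. Add one further such pair of states $s_*,s_*^+$ with no parameter. Every other action-1 reward is $-1$, every action-0 reward is 0, and all remaining edges go to a sink. By Lemma 1(ii), the best response takes action 1 at $s_u$ exactly when $g_u>0$. We then say that $u$ *fires*.

Write $x_u=\pi(1\mid s_u)$ and $x_*=\pi(1\mid s_*)$. Since $\mu(s_u^+)=c(1+\eta x_u)$, and likewise for $s_*$, a trigger can be any rational affine function of these probabilities. Put

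$$y_u=(x_u-x_*)/d+2x_*\iota_u,$$

where $\iota$ is the indicator of $k_{m-1}$ and of the last-layer gates equal to 1 in the initial configuration. Then $y_u$ starts at $\iota_u$ and updates by $y_u\leftarrow\beta y_u+\mathbf 1\{u\text{ fires}\}$. For a gate in layer $i$ with inputs $v,v'$, set

$$g_u=\tfrac2d(y_{k_{i-1}}-1)+\tfrac32-y_v-y_{v'}.$$

For the clock $k_i$, omit the last two terms.

We claim that layer $i$ fires only in rounds congruent to $i$ modulo $m$, and that in those rounds its clock fires and its gates compute NAND. Suppose this holds so far. In a round congruent to $i$, the clock value $y_{k_{i-1}}$ exceeds 1 by at most $\zeta$, and each input value exceeds its bit by at most $\zeta$. So $g_u$ is within $\frac14$ of $\frac32$ minus the number of true inputs. In any other round, $y_{k_{i-1}}\le\beta(1+\zeta)$, so $g_u\le-\frac14$. This proves the claim and the margin.

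The matrix $I_T$ is diagonal. By (1), the entry of the acceptance gate grows linearly if the Turing machine accepts, and is bounded otherwise. Finally, a change of $r_0$ smaller than $(1-\gamma)/8$ moves each optimal action value by less than $\frac18$. It therefore changes neither the policies nor $I_T$. □

# C Scope of the assumptions

| Restriction | Role |
|---|---|
| $d<1$ | Fading mass is the memory. At $d=1$, the exact iteration moves among finitely many plans and is decidable. |
| Rational $d$ and $\gamma$, fixed first | The instances depend on both. Rational $d$ also separates the points $\xi_w$ in Lemma 3. |
| Exact design | Theorems 1–3 use exact cancellations and large instances. We make no claim about how often their behaviour occurs. |
| Known box $\Theta$ | In Theorem 3, it keeps $\hat\epsilon_1$ in $[1,2]$, so noise cannot alter the computation. |
| Triggers near zero | These are needed only for insensitivity to $\epsilon$. At $\epsilon=1$, adding one large constant to $\phi$ and to every $\tau_k$ leaves all rewards unchanged. This gives Theorem 1(a)–(c) at that parameter with $g\ge1$ for every policy. |
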